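# List-Decodable Byzantine-Resilient Gradient Coding for General Data Assignments

Claude

*Autonomous unpublished manuscript*

**Abstract.** If every data sample is replicated $s+u\le 2s$ times and $s$ workers are malicious, a main node that computes no gradients itself cannot always recover the full gradient. We study how far it can narrow the gradient down from one response per worker. For gradients of large dimension $d$ over a finite field, every regular data assignment, and every $L>s/u$, we give a linear code whose responses have $\big(\tfrac{L}{Lu-s}+o(1)\big)d$ symbols and leave at most $L$ candidates. Our main result is a converse for all deterministic codes, linear or not. In the worst case over regular assignments, the constant $\tfrac{L}{Lu-s}$ is optimal whenever $s/\gcd(s,L)\le u$. For the remaining parameters, we prove this lower bound with $L$ replaced by $L+\lceil s/u\rceil-1$. We also show that one interactive round attains the smallest possible list size, $\lfloor s/u\rfloor+1$, with only $(1/u+o(1))d$ symbols per worker.

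## I. Introduction

In distributed gradient descent, a main node assigns data samples to workers and needs the sum of the gradients that they compute. Gradient coding [1] protects this sum by giving each sample to several workers, who return coded responses. Correcting $s$ malicious workers in this way requires a replication factor $\rho\ge 2s+1$ [2]. Additional replication shortens the responses [3], down to a fraction $1/(\rho-2s)$ of one gradient for arbitrary assignments [4].

Hofmeister et al. [5] reduce the replication to $\rho=s+u$, for any $u\ge1$, by letting the main node question the workers and compute $\lfloor s/u\rfloor$ gradients locally. Their scheme uses fractional repetition, in which the workers form groups with identical data. Jain et al. [6] handle every regular assignment. Their workers first send a Reed–Solomon codeword, after which the main node runs up to $s+1-u$ elimination tournaments, each ending in a local computation. Rajesh et al. [7] study local computations when all individual results are needed. Wüllner et al. [8] achieve $\lfloor s/u\rfloor$ local computations for the sum on all regular assignments.

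These works use the initial responses to detect errors, and to correct them once fewer than $u$ malicious workers remain unidentified [6, Lemma 3]. They leave open how much the initial responses can reveal before that point. This is all that a main node without access to the samples or to a return channel can learn. The natural measure is the number of candidates for the full gradient. By this measure, moving from fractional repetition to general assignments is costly. At replication $s+1$, fractional repetition leaves at most $s+1$ candidates, whereas the code of [6] can leave $\binom ns$, where $n$ is the number of workers (Section IV-B).

In this work, we determine how much of this cost is unavoidable for deterministic codes in large dimension. On every regular assignment, responses of asymptotic normalized length
$$\tau(L)=\frac{L}{Lu-s}$$
suffice for $L>s/u$ candidates. No smaller length works for all regular assignments if $s/\gcd(s,L)\le u$. This condition covers every multiple of $s$, every divisor of $s$ above $s/u$, and every $L>s/u$ when $s\le u$. For the other parameters our bounds do not meet, but they differ only by a shift of $\lceil s/u\rceil-1$ in $L$. In particular, at replication $s+1$ and asymptotic normalized length $1+\varepsilon$, the best list size that can be guaranteed for all regular assignments lies between
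$$s/\varepsilon+1\qquad\text{and}\qquad\lceil s/\varepsilon\rceil+s .$$

List decoding was introduced to coded computing by Soleymani et al. [9], for polynomial functions of coded data. Our construction combines the polynomial encodings of [3], [4], [6] with the list-decoding theorem of Brakensiek, Gopi, and Makam [10].

The converse is the main contribution. The closest earlier result is the generalized Singleton bound of Shangguan and Tamo [11]. Applied to one sample, it gives the lower bound $1/(u-\lfloor s/L\rfloor)$. This equals $\tau(L)$ when $L$ divides $s$, but it is only the erasure bound $1/u$ when $L>s$. It therefore shows no trade-off at replication $s+1$. Rank arguments do not settle the question either, since nonlinear codes can outperform linear ones in list decoding [12]. We instead use the fact that each worker sees only part of the data. Starting from a standard cut-and-paste argument [13], we show that each failure of the resulting attack yields a larger family of inputs that a few workers must distinguish. Eventually their responses are too short to do so.

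## II. Problem Setting

*Notation:* We write $[a]=\{1,\dots,a\}$ and use calligraphic letters for sets. The field $\mathbb F=\mathbb F_q$ and the integers $s,u\ge1$ are fixed. Longer proofs are given in the appendix.

There are $n$ workers and $p$ samples. Sample $i$ has a partial gradient $\mathbf g_i\in\mathbb F^d$, known to its set of *holders* $\mathcal H_i\subseteq[n]$. As in [6], an assignment is *regular* if $|\mathcal H_i|=\rho=s+u$ for all $i$ and every worker holds a sample. We put $r=n-\rho$.

An *input* is an arbitrary tuple $\mathbf G=(\mathbf g_1,\dots,\mathbf g_p)$, and its *full gradient* is $\sigma(\mathbf G)=\sum_i\mathbf g_i$. An adversary who knows the input and the scheme controls at most $s$ workers. All schemes are deterministic, and the main node performs no local gradient computations.

**Definition 1 ($L$-list code).** A code consists of arbitrary functions $f_1,\dots,f_n$, where $f_j(\mathbf G)$ depends only on the samples held by worker $j$. The *candidates* for a received word $\mathbf y=(y_1,\dots,y_n)$ are the elements of
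$$\big\{\sigma(\mathbf G)\ :\ f_j(\mathbf G)\ne y_j\text{ for at most }s\text{ workers }j\big\}.$$
The code is an *$L$-list code* if every $\mathbf y$ has at most $L$ candidates.

Any list that is guaranteed to contain the full gradient must contain all candidates.

**Definition 2 (Download).** A code has *download* at most $\beta$ if each $f_j$ takes at most $q^{\beta d}$ values. We let $\beta^\star(L)$ be the infimum of all $\beta$ such that every regular assignment, with any $n$ and $p$, has an $L$-list code with download at most $\beta$ for all sufficiently large $d$.

Two elementary limits hold even with interaction. The first is the symmetrization argument of [2], [5].

**Lemma 1.** *Fix a regular assignment and let $q^d>s/u$. Suppose that a protocol, possibly interactive, always outputs at most $L$ vectors that include the full gradient, and that each worker sends at most $\beta d$ symbols in total. Then*
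$$L\ge L_0:=\lfloor s/u\rfloor+1\qquad\text{and}\qquad \beta\ge\frac1u\Big(1-\frac{\log_qL}{d}\Big).$$

## III. Scheme Construction for Arbitrary Assignments

Consider first $s=u=1$ and $L=3$. We split each gradient into two blocks and let each worker evaluate a polynomial at three points, so the download is $3/2$. The responses form a Reed–Solomon codeword of length $3n$ with four redundant symbols, and the malicious worker corrupts at most three symbols. With suitable evaluation points, at most three codewords lie within this distance of any word. Hence there are at most three candidates, regardless of $n$.

**Theorem 1.** *Let $L>s/u$. For every regular assignment and every $d\ge d_0(n,s,u,L)$, there is a linear $L$-list code in which each worker sends $L\lceil d/(Lu-s)\rceil$ symbols. Hence $\beta^\star(L)\le\tau(L)$.*

### A. Construction of the Encoding

The encoding has two integer parameters $m\ge1$ and $1\le b\le mu$. Let $e=\lceil d/b\rceil$ and $\mathbb E=\mathbb F_{q^e}$. Pad each $\mathbf g_i$ with zeros and identify it, $\mathbb F$-linearly, with a polynomial $G_i\in\mathbb E[X]$ of degree less than $b$.

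Give each worker $j$ a set $\Omega_j$ of $m$ points of $\mathbb E$, with all $mn$ points distinct. Define
$$Z_i=\prod_{j\notin\mathcal H_i}\ \prod_{\omega\in\Omega_j}(X-\omega),\qquad P_i=X^{mr}G_i-\big(X^{mr}G_i \bmod Z_i\big).$$
The polynomial $P_i$ is divisible by $Z_i$. Since $\deg Z_i=mr$, its coefficients in degrees $mr,\dots,mr+b-1$ are those of $G_i$. Thus $P=\sum_iP_i$ has degree less than $mr+b$, and these $b$ coefficients of $P$ give the full gradient.

Worker $j$ sends $P(\omega)$ for all $\omega\in\Omega_j$, which amounts to $me$ symbols of $\mathbb F$. It can compute these values because $P_i$ vanishes on $\Omega_j$ whenever $j\notin\mathcal H_i$. For $m=b=1$, this is the encoding of [6] with evaluation points in $\mathbb E$.

### B. List Decoding of the Workers' Responses

We use the following consequence of [10, Theorem 1.5].

**Lemma 2 ([10]).** *Let $1\le K\le N$ and $L\ge1$. Every finite field with at least $q_0(N,L)=4LN^22^{N(L+1)}$ elements contains $N$ distinct points with the following property. For every word of length $N$, at most $L$ polynomials of degree less than $K$ have an evaluation vector within Hamming distance $L(N-K)/(L+1)$ of that word.*

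*Proof of Theorem 1.* The responses form a Reed–Solomon codeword with $N=mn$ and $N-K=m\rho-b$. For large $d$, we can choose the points as in Lemma 2. The adversary corrupts at most $ms$ symbols, and
$$ms\le\frac{L(m\rho-b)}{L+1}\quad\Longleftrightarrow\quad Lb\le m(Lu-s).\tag{1}$$
Under (1), at most $L$ polynomials are consistent with the responses, and each determines one full gradient. Take $m=L$ and $b=Lu-s$. ∎

### C. One Interactive Round

A single follow-up request meets both limits of Lemma 1 as $d\to\infty$. It uses the known idea of pruning a list with a hash chosen by the receiver [14].

**Theorem 2.** *For every regular assignment and every $d$ with $q^{\lceil d/u\rceil}\ge n$, there is a protocol that outputs at most $L_0$ vectors, including the full gradient. Each initial response has $\lceil d/u\rceil$ symbols. In one further round, the workers send $O(n^2L_0^3)$ symbols in total.*

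*Proof.* For the initial responses, use $m=1$ and $b=u$. Then $\deg P<n-s$. Interpolating from every set of $n-s$ workers gives a list $\mathcal L$ of at most $2^n$ vectors that contains the full gradient.

Let $e_0=\lceil\log_2q_0(nL_0,L_0)\rceil=O(nL_0^2)$ and $d'=(L_0u-s)e_0$. A uniformly random linear map $\mathbb F^d\to\mathbb F^{d'}$ identifies two given distinct vectors with probability $q^{-d'}\le4^{-n}$. Hence some linear map $\varphi$ is injective on $\mathcal L$.

The main node announces such a map. The workers apply the code of Theorem 1, with $L=L_0$ and $e=e_0$, to the vectors $\varphi(\mathbf g_i)$. This costs $L_0e_0$ symbols per worker and leaves at most $L_0$ candidates for $\varphi(\sigma(\mathbf G))$. The main node outputs their preimages in $\mathcal L$. ∎

Fewer than $2^n$ coordinates suffice to distinguish the elements of $\mathcal L$, and $\varphi$ can be chosen to depend on those alone. The request then has $O(\log d)$ bits when the other parameters are fixed.

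## IV. Analysis and Discussion

### A. Optimality of the Download

In the *complete assignment of multiplicity $R$*, every set of $\rho$ workers is the holder set of exactly $R$ samples. This assignment is regular.

**Theorem 3.** *Let $a_1,\dots,a_\mu\in[u]$ have sum at most $s$, and let $k_1,\dots,k_\mu$ be positive integers with sum $L$. Let $\beta>0$ satisfy*
$$\gamma_\ell:=k_\ell-\beta(k_\ell u-a_\ell)>0\qquad\text{for all }\ell\in[\mu].\tag{2}$$
*Fix integers $R>\max_\ell a_\ell\beta/\gamma_\ell$ and $n\ge s+RLu$. For all sufficiently large $d$, the complete assignment of multiplicity $R$ on $n$ workers has no $L$-list code with download at most $\beta$.*

The proof is in Appendices B to D. We explain its idea for $s=u=1$, where the samples are edges between workers.

Take a path $v_0,\dots,v_L$ and vary only its $L$ edges. If $\beta<L/(L-1)$, many inputs give the same responses at the $L-1$ inner workers. Pick two of them, $x$ and $x'$. Let $v_0$ respond according to $x$ and $v_L$ according to $x'$. The input that follows $x$ on the first $w$ edges and $x'$ on the rest then explains every response except possibly that of $v_w$.

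This gives $L+1$ explanations, but their full gradients may coincide, as they do when workers send plain sums. If two of them always coincide, some subpath has a large family of inputs with constant sum and constant inner responses. Together with one more edge joining its ends, that subpath acts like a single edge with more values than an ordinary one. We insert it into a new path and repeat. The number of values grows each time, while the worker at either end must nearly distinguish them all. This cannot continue indefinitely.

**Corollary 1.** *For every $L>s/u$,*
$$\tau\big(L+\lceil s/u\rceil-1\big)\le\beta^\star(L)\le\tau(L).\tag{3}$$
*If $s/\gcd(s,L)\le u$, then*
$$\beta^\star(L)=\frac{L}{Lu-s}.$$

*Proof.* The upper bound is Theorem 1. If $s/\gcd(s,L)\le u$, apply Theorem 3 with $\mu=\gcd(s,L)$, $a_\ell=s/\mu$, and $k_\ell=L/\mu$. Condition (2) becomes $\beta<\tau(L)$.

In general, let $\mu=\lceil s/u\rceil$ and write $s=a_1+\dots+a_\mu$ with $a_\ell\in[u]$. Take $1/u<\beta<\tau(L+\mu-1)$ and put $\xi=u-1/\beta$. Then $0<\xi<s/(L+\mu-1)$, and (2) reads $k_\ell\xi<a_\ell$. The integers $k_\ell=\lceil a_\ell/\xi\rceil-1$ satisfy this inequality, and
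$$\sum_\ell k_\ell\ge s/\xi-\mu>L-1.$$
Decrease them until their sum is $L$, discard the indices with $k_\ell=0$, and apply Theorem 3. ∎

**Remark 1.** The same lower bounds hold for the download averaged over the workers. The proof of Theorem 3 restricts the responses of only $s+RLu$ workers. If the average download is at most $\beta'<\beta$, then at least $n(1-\beta'/\beta)$ workers have download at most $\beta$, which is enough for large $n$.

### B. Figures of Merit

At replication $s+1$, Corollary 1 gives
$$1+\frac{s}{L-1}\ \le\ \beta^\star(L)\ \le\ 1+\frac{s}{L-s},$$
with equality on the right when $s$ divides $L$. This proves the list-size bounds stated in the introduction. In particular, no code with the download $1$ used in [6] has a list size bounded in terms of $s$ on all regular assignments.

The code of [6] itself can leave $\binom ns$ candidates when $u=1$ and $d\ge n$. On a complete assignment, its polynomials $Z_i$ span all polynomials of degree at most $r$. Hence any responses of $r+1=n-s$ workers are consistent with some input. Let $y_j$ be the $j$-th unit vector of $\mathbb F^d$. By Lagrange interpolation, a group $\mathcal G$ of $n-s$ workers decodes to
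$$\sum_{j\in\mathcal G}y_j\prod_{j'\in\mathcal G\setminus\{j\}}(\omega_j-\omega_{j'})^{-1}.$$
This vector has support $\mathcal G$, so different groups give different candidates.

Fractional repetition with $u=1$ behaves differently. Let every worker send the sum of its group's gradients, and call one most frequent response in each group its leader. An explanation that rejects a leader makes at least $\rho/2$ workers of that group malicious, so it rejects at most one leader. The replacement must be a response of that group, and at most $s$ responses differ from their leaders overall. Thus download $1$ already gives at most $s+1$ candidates. The extra download in Corollary 1 is therefore a cost of general assignments, and Theorem 2 shows that one round of interaction removes it.

For $u\ge2$, taking $m=b=1$ in (1) shows that the encoding of [6], with evaluation points from Lemma 2, leaves at most $\lceil s/(u-1)\rceil$ candidates. This extends the unique-decoding guarantee of [6, Lemma 3] to $s\ge u$.

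Several questions remain open. We have not determined $\beta^\star(L)$ when $s/\gcd(s,L)>u$. For example, for $u=1$ and $L=s+1$, we show only that it lies between $2$ and $s+1$. Our converse uses complete assignments, and the trade-off for a given sparse assignment may be better. Finally, our evaluation points are not explicit, and we make no claim of efficient decoding.

## Appendix

### A. Proof of Lemma 1

Set all partial gradients except $\mathbf g_1$ to zero. Partition $\mathcal H_1$ into $L_0$ parts, each with at least $u$ workers. Let each part follow the protocol with its own value of $\mathbf g_1$, with all $L_0$ values distinct. Any one part could be honest, since at most $s$ holders lie outside it. Hence $L\ge L_0$.

For the second bound, let $s$ holders always send zeros. The view of the main node is then determined by the at most $u\beta d$ symbols sent by the other $u$ holders. Each view is compatible with at most $L$ values of $\mathbf g_1$, so $q^d\le Lq^{u\beta d}$. ∎

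### B. Links and Chains

Fix an $L$-list code with download at most $\beta$ for the complete assignment of multiplicity $R$. Put $Q=q^d$ and $M=Q^\beta$. For a set $\mathcal U$ of workers, let $f_{\mathcal U}$ be the tuple of their responses. It takes at most $M^{|\mathcal U|}$ values. We use the following consequence of Definition 1.

> $(\ast)$ If all inputs in a family give the same responses outside one set of at most $s$ workers, then their full gradients take at most $L$ values.

Indeed, all these full gradients are candidates for the responses to any one input of the family.

In this and the next appendix, fix integers $1\le a\le\min\{s,u\}$ and $k\ge1$. Also fix three disjoint sets of workers: a *core* $\mathcal T$ of size $s-a$, a *root* $\mathcal C$ of size $a$, and a *pool* of size $Rku$. A *terminal* is either $\mathcal C$ or a set of $a$ pool workers. The core together with any terminal has exactly $s$ workers.

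**Definition 3 (Link).** A *link* between disjoint terminals $\mathcal U$ and $\mathcal V$ consists of

- a set $\mathcal W$ of pool workers outside $\mathcal U\cup\mathcal V$, called its *interior*;
- a set $\mathcal I$ of samples, all of whose holders lie in $\mathcal T\cup\mathcal U\cup\mathcal V\cup\mathcal W$;
- a nonempty set $\mathcal X\subseteq(\mathbb F^d)^{\mathcal I}$ of values on which $f_{\mathcal W}$ is constant when all samples outside $\mathcal I$ are zero.

Its *size* is $|\mathcal X|$. It is *null* if all elements of $\mathcal X$ have the same sum.

An *environment* of the link assigns values to the samples outside $\mathcal I$, with value zero for each such sample that has a holder in $\mathcal W$. The link is *$\lambda$-rigid* if, in every environment, each of $f_{\mathcal U}$ and $f_{\mathcal V}$ is at most $\lambda$-to-one on $\mathcal X$.

The responses $f_{\mathcal W}$ are constant on $\mathcal X$ in every environment. A $\lambda$-rigid link satisfies
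$$|\mathcal X|\le\lambda M^a.\tag{4}$$
The *trivial link*, with $\mathcal W=\mathcal I=\emptyset$, has size one and is null and $1$-rigid.

**Lemma 3 (Adding a sample).** *Consider a null $\lambda$-rigid link as above. Let $\mathcal W'$ consist of $u-a$ pool workers outside $\mathcal U\cup\mathcal V\cup\mathcal W$, and let $i\notin\mathcal I$ have holder set $\mathcal T\cup\mathcal U\cup\mathcal V\cup\mathcal W'$. Then there is a $\lambda L$-rigid link between $\mathcal U$ and $\mathcal V$ with interior $\mathcal W\cup\mathcal W'$, sample set $\mathcal I\cup\{i\}$, and size at least $|\mathcal X|\,Q/M^{u-a}$.*

*Proof.* Set all samples other than $i$ to zero. By the pigeonhole principle, $f_{\mathcal W'}$ is constant on a set $\mathcal B$ of at least $Q/M^{u-a}$ values of $\mathbf g_i$. No worker of $\mathcal W$ holds $i$, and no worker of $\mathcal W'$ holds a sample of $\mathcal I$. Hence $\mathcal X\times\mathcal B$ defines a link.

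Fix an environment of this link and a value of $f_{\mathcal U}$. The elements of $\mathcal X\times\mathcal B$ that produce this value give the same responses outside $\mathcal T\cup\mathcal V$. By $(\ast)$, their sums take at most $L$ values. Since the original link is null, $\mathbf g_i$ takes at most $L$ values among them.

Each such value, together with the fixed environment, is an environment of the original link. It therefore leaves at most $\lambda$ elements of $\mathcal X$. The argument for $f_{\mathcal V}$ is symmetric. ∎

**Definition 4 (Chain).** A *chain* consists of pairwise disjoint terminals $\mathcal V_0=\mathcal C,\mathcal V_1,\dots,\mathcal V_k$ and, for each $w\in[k]$, a link between $\mathcal V_{w-1}$ and $\mathcal V_w$ with value set $\mathcal X_w$. The interiors are disjoint from each other and from all terminals of the chain.

A nonempty set $\mathcal Y\subseteq\mathcal X_1\times\dots\times\mathcal X_k$ is *matched* if $f_{\mathcal V_1},\dots,f_{\mathcal V_{k-1}}$ are constant on $\mathcal Y$ when all samples outside the chain are zero.

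Two links of a chain have no common sample, since its holders would lie in the core and at most one terminal, and $\rho>s$. Among the samples of the chain, an interior worker holds only those of its own link. A worker of $\mathcal V_w$ holds only those of links $w$ and $w+1$, where these exist.

**Lemma 4 (Contracting an interval).** *Let all links of a chain be $\lambda$-rigid, let $\mathcal Y$ be matched, and let $\mathcal J=\{v+1,\dots,w\}$ with $0\le v<w\le k$. The projection $\mathcal Y_{\mathcal J}$ of $\mathcal Y$ onto the components in $\mathcal J$ defines a $\lambda^k$-rigid link between $\mathcal V_v$ and $\mathcal V_w$ of size at least $|\mathcal Y|/\lambda^k$.*

*Proof.* Let $x\in\mathcal Y$ and $0<h<k$. The response $f_{\mathcal V_h}$ is constant on $\mathcal Y$ and depends only on $x_h$ and $x_{h+1}$. The value $x_h$, extended by zeros, is an environment of link $h+1$. Thus $x_h$ leaves at most $\lambda$ possibilities for $x_{h+1}$. The same holds with the two components exchanged. Consequently, any one component determines $x\in\mathcal Y$ up to $\lambda^{k-1}$ possibilities. This proves the size bound.

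As the samples of the new link, take those of the links in $\mathcal J$. As its interior, take their interiors together with $\mathcal V_{v+1},\dots,\mathcal V_{w-1}$. These workers hold no samples of the other links, so their responses are constant on $\mathcal Y_{\mathcal J}$.

Fix an environment of the new link. Among its samples, the workers of $\mathcal V_v$ hold only those of link $v+1$. Extending the environment by zeros on the other links in $\mathcal J$ gives an environment of link $v+1$. Hence a value of $f_{\mathcal V_v}$ leaves at most $\lambda$ possibilities for $x_{v+1}$, and at most $\lambda^k$ elements of $\mathcal Y_{\mathcal J}$. The argument for $f_{\mathcal V_w}$ is symmetric. ∎

### C. Finding a Chain with Distinct Sums

For an interval $\mathcal J\subseteq[k]$, let $\sigma_{\mathcal J}(x)$ be the sum of all partial gradients that $x$ assigns to the links in $\mathcal J$.

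**Lemma 5.** *Suppose that $\gamma=k-\beta(ku-a)>0$ and $R\gamma>a\beta$. Let $d$ be sufficiently large in terms of $a,k,u,\beta,L,R$. For every $\mathcal D\subseteq\mathbb F^d$ with $1\le|\mathcal D|\le L$, there are a chain and two elements $x,x'$ of a matched set such that*
$$\sigma_{\mathcal J}(x)-\sigma_{\mathcal J}(x')\notin\mathcal D\qquad\text{for every nonempty interval }\mathcal J\subseteq[k].\tag{5}$$

*Proof.* Suppose not. Define constants, independent of $d$ and of the code, by
$$\lambda_0=c_0=1,\qquad \lambda_{\nu+1}=(\lambda_\nu L)^k,\qquad c_{\nu+1}=\frac{c_\nu}{k^2L\,\lambda_{\nu+1}}.$$
For $\nu=0,\dots,R$, we construct a null $\lambda_\nu$-rigid link of size $z_\nu\ge c_\nu Q^{\nu\gamma}$. For $\nu=0$, take the trivial link between $\mathcal C$ and a terminal in the pool. Given the link for some $\nu<R$, proceed in three steps.

*Step 1: Form a chain.* Combine the current link with $k-1$ trivial links, using unused pool workers for the new terminals. Place the current link first if $\mathcal C$ is one of its terminals, and second otherwise. The second case does not arise for $k=1$, because every link constructed then has $\mathcal C$ as a terminal.

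Apply Lemma 3 to each of the $k$ links, with unused workers and an unused sample each time. The result is a chain of $\lambda_\nu L$-rigid links whose sizes have product at least $z_\nu(Q/M^{u-a})^k$.

*Step 2: Match the inner terminals.* The inner terminals contain $a(k-1)$ workers. By the pigeonhole principle, there is a matched set $\mathcal Y$ with
$$|\mathcal Y|\ge\frac{z_\nu Q^k}{M^{k(u-a)+a(k-1)}}=\frac{z_\nu Q^k}{M^{ku-a}}=z_\nu Q^\gamma .$$

*Step 3: Contract an interval.* Fix $x'\in\mathcal Y$. By assumption, every $x\in\mathcal Y$ violates (5) for some interval and some element of $\mathcal D$. There are at most $k^2L$ such pairs. Hence, for some interval $\mathcal J$, the sum $\sigma_{\mathcal J}$ is constant on a set $\mathcal Y'\subseteq\mathcal Y$ of size at least $|\mathcal Y|/(k^2L)$. Applying Lemma 4 to the matched set $\mathcal Y'$ gives a null $\lambda_{\nu+1}$-rigid link of size
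$$z_{\nu+1}\ge\frac{z_\nu Q^\gamma}{k^2L\,\lambda_{\nu+1}}\ge c_{\nu+1}Q^{(\nu+1)\gamma}.$$

Each iteration uses at most $ku$ new pool workers, counting the initial terminal in the first iteration. It also uses at most one new sample with any given holder set. The pool and the multiplicity therefore suffice for $R$ iterations.

Finally, (4) gives $c_RQ^{R\gamma}\le z_R\le\lambda_RQ^{a\beta}$. Since $R\gamma>a\beta$, this is false for large $d$. ∎

### D. Proof of Theorem 3

Suppose that an $L$-list code with download at most $\beta$ exists. We construct a received word with $L+1$ candidates.

Choose a set $\mathcal S$ of $s$ workers and disjoint roots $\mathcal C_\ell\subseteq\mathcal S$ of sizes $a_\ell$. Put $\mathcal T_\ell=\mathcal S\setminus\mathcal C_\ell$. Outside $\mathcal S$, choose disjoint pools of sizes $Rk_\ell u$. This is possible because $n\ge s+RLu$.

*Choosing the chains.* Start with $\mathcal D_1=\{\mathbf 0\}$. For $\ell=1,\dots,\mu$, apply Lemma 5 with parameters $a_\ell,k_\ell$, core $\mathcal T_\ell$, root $\mathcal C_\ell$, the $\ell$-th pool, and the set $\mathcal D_\ell$. We obtain terminals $\mathcal V_{\ell,0},\dots,\mathcal V_{\ell,k_\ell}$ and values $x^{(\ell)},x'^{(\ell)}$. Define
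$$\boldsymbol\delta_{\ell,w}=\sigma_{[w]}(x^{(\ell)})-\sigma_{[w]}(x'^{(\ell)}),\qquad \mathcal D_{\ell+1}=\mathcal D_\ell\cup\{\boldsymbol\delta_{\ell,w}:w\in[k_\ell]\}.$$
We have $|\mathcal D_\ell|\le L$ for $\ell\le\mu$, as the lemma requires.

Taking $\mathcal J=[w]$ in (5) shows that $\boldsymbol\delta_{\ell,w}\notin\mathcal D_\ell$. Taking $\mathcal J=\{v+1,\dots,w\}$ shows that $\boldsymbol\delta_{\ell,w}\ne\boldsymbol\delta_{\ell,v}$ for $1\le v<w$. Thus the $L$ vectors $\boldsymbol\delta_{\ell,w}$ are distinct and nonzero.

Every sample of chain $\ell$ has all its holders in $\mathcal S$ and the $\ell$-th pool, and at least one holder in that pool. Hence different chains use disjoint sets of samples, and a worker in the $\ell$-th pool holds no sample of another chain.

*Defining the inputs and the received word.* Let $\mathbf G^0$ equal $x'^{(\ell)}$ on chain $\ell$, for every $\ell$, and zero elsewhere. For $w\in[k_\ell]$, obtain $\mathbf G^{\ell,w}$ from $\mathbf G^0$ by using $x^{(\ell)}$ on the first $w$ links of chain $\ell$. Then
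$$\sigma(\mathbf G^{\ell,w})=\sigma(\mathbf G^0)+\boldsymbol\delta_{\ell,w},$$
so these $L+1$ inputs have distinct full gradients. Set
$$y_j=\begin{cases}f_j(\mathbf G^{\ell,1})&\text{if }j\in\mathcal C_\ell\text{ for some }\ell,\\ f_j(\mathbf G^0)&\text{otherwise.}\end{cases}$$

*Checking the responses.* The responses to $\mathbf G^0$ agree with $\mathbf y$ outside $\mathcal S$. We claim that the responses to $\mathbf G^{\ell,w}$ agree with $\mathbf y$ outside $\mathcal T_\ell\cup\mathcal V_{\ell,w}$, which also has $s$ workers. A worker $j$ outside this set falls into one of four cases.

1. If $j\in\mathcal C_\ell$, it holds samples of only the first link of chain $\ell$. It therefore sees the same values in $\mathbf G^{\ell,w}$ and $\mathbf G^{\ell,1}$.
2. If $j$ is interior to a link of chain $\ell$, its response is constant on the values of that link. It thus equals $f_j(\mathbf G^0)$.
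3. If $j\in\mathcal V_{\ell,h}$ with $0<h<w$, it sees $x^{(\ell)}$ on both adjacent links. Since $x^{(\ell)}$ and $x'^{(\ell)}$ belong to one matched set, its response equals $f_j(\mathbf G^0)$.
4. Any other such worker lies outside $\mathcal S$ and holds no sample of the first $w$ links of chain $\ell$. Its response also equals $f_j(\mathbf G^0)$.

In every case $f_j(\mathbf G^{\ell,w})=y_j$. Hence $\mathbf y$ has $L+1$ candidates, contradicting Definition 1. ∎
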